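# VARIATIONAL INEQUALITIES AND MAXIMAL REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parabolic variational inequalities are studied for a monotone hemicontinuous operator $T$, with $T+I$ coercive, which need not be linear or have a potential. Maximal $L^2$ regularity holds with a constant $C$, uniformly over all convex constraints, time intervals and initial equilibria, if and only if the circulation of $T$ round every circle is at most $\sqrt{C^2-1}$ times its flux through that circle. The proof rests on the solution of Plateau's problem. The same condition gives maximal $L^p$ regularity for $1<p<\infty$ and a smoothing effect. For Lipschitz operators on a Hilbert space it also gives a rate of decay for the steps of the projection iteration, whenever an equilibrium exists.

In the appendix the condition is verified for coercive bilinear forms, a class of quasilinear operators, and angle-bounded operators.

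---

Let $H$ be a real separable Hilbert space with norm $|\cdot|$. Let $V$ be a separable reflexive Banach space of dimension at least two, with norm $\|\cdot\|$, densely and continuously embedded in $H$. Thus $V\subset H\subset V'$, and $(\cdot,\cdot)$ denotes both the pairing and the inner product of $H$. The norm of $L^p(0,\tau;H)$ is written $\|\cdot\|_p$.

Throughout, $T:V\to V'$ is monotone and hemicontinuous, hence demicontinuous, and

$$\frac{(Tv,v-w)+|v|^2}{\|v\|}\to\infty\quad\text{as }\|v\|\to\infty,\qquad\text{for each } w\in V. \tag{1}$$

The case $V=H$ is allowed, and (1) is then automatic. The model is

$$(Tu,v)=a(u,v)-(Au,v), \tag{2}$$

where $a$ is a non-negative bilinear form and $A$ is antimonotone, that is, $-A$ is monotone.

Let $M$ be a non-empty closed convex subset of $V$. We call $x\in M$ an *equilibrium* for the load $f_0\in H$, and write $f_0\in T_Mx$, if

$$(Tx,v-x)\ge(f_0,v-x)\qquad\text{for all } v\in M. \tag{3}$$

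By (1) and the existence theorem for coercive monotone inequalities [10, Ch. 2], $I+T_M$ is onto. So $T_M$ is a maximal monotone operator in $H$.

If $a$ is symmetric and $A=F'$, then (3) describes the minimum of an energy. Lions–Stampacchia [11] gave up the symmetry of $a$, and Noor [13] gave up the potential $F$ as well. Both solve (3) by a projection iteration, which for $V=H$ is a discretization in time of the following problem.

**PROBLEM 1**

Given $u_0$ and $f\in L^1(0,\tau;H)$, find an absolutely continuous $u:[0,\tau]\to H$ with $u(0)=u_0$ such that, for almost every $t$, $u(t)\in M$ and

$$(u'+Tu,v-u)\ge(f,v-u)\qquad\text{for all } v\in M. \tag{4}$$

We say that $T$ has *maximal regularity on $M$ with constant $C$* if, whenever $\tau>0$, $f_0\in T_Mu_0$ and $f\in L^2(0,\tau;H)$, Problem 1 has a solution and

$$\|u'\|_2\le C\,\|f-f_0\|_2. \tag{5}$$

When there is an energy, Brezis [4] proved that this holds on every $M$ with $C=1$. For linear equations without constraints, de Simon [6] proved maximal regularity for generators of analytic semigroups. The first argument differentiates the energy, and the second uses the Fourier transform. Neither applies to (4) in general, and the general theory [4] asks instead that $f$ have bounded variation. The purpose of this paper is to find exactly which operators have maximal regularity uniformly in $M$, and to find the best constant for each of them.

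**Definition**

Let $x,e_1,e_2\in V$, where $e_1,e_2$ are orthogonal and of equal length in $H$, and put $n(t)=e_1\cos t+e_2\sin t$. The *circulation ratio* $\kappa(T)$ is the least $K\ge0$ such that

$$\Big|\int_0^{2\pi}(T(x+n),n')\,dt\Big|\le K\int_0^{2\pi}(T(x+n),n)\,dt \tag{6}$$

for all such $x,e_1,e_2$. If there is no such $K$, then $\kappa(T)=\infty$.

The two integrals are the circulation and the flux of $T$ for the circle $x+n$. The flux is non-negative by monotonicity, as one sees by pairing $t$ with $t+\pi$.

**Theorem 1.**

*For $1\le C<\infty$ the following are equivalent.*

*(i) $T$ has maximal regularity with constant $C$ on every closed convex set $M$.*

*(ii) $T$ has maximal regularity with constant $C$ on every two-dimensional affine plane $M$.*

*(iii) $1+\kappa(T)^2\le C^2$.*

We use three facts from [4, Ch. III] about a maximal monotone operator $B$ in $H$.

(F1) For $u_0\in\overline{D(B)}$ and $f\in L^1(0,\tau;H)$, the problem $u'+Bu\ni f$, $u(0)=u_0$, has a unique weak solution. On any interval where this solution is absolutely continuous, it satisfies the inclusion almost everywhere.

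(F2) Solutions $u,v$ with loads $f,g$ satisfy $|u(t)-v(t)|\le|u(s)-v(s)|+\int_s^t|f-g|$ for $s\le t$. For a constant load and $u_0\in D(B)$, the speed $|u'|$ is non-increasing.

(F3) For maximal monotone $B_j$, write $B_j\to B$ if each point of the graph of $B$ is a strong limit of points of the graphs of $B_j$. This is equivalent to pointwise convergence of $(I+B_j)^{-1}$ to $(I+B)^{-1}$. If in addition the initial values converge in $H$ and the loads converge in $L^1$, then the weak solutions converge uniformly.

Five lemmas prepare the proof. For $x\in V$ and $H$-orthonormal $e_1,e_2\in V$, the map

$$G(s)=\big((T(x+s_1e_1+s_2e_2),e_i)\big)_{i=1,2}$$

is continuous and monotone on $\mathbb R^2$. We call it a *section* of $T$. At a point where $G$ is differentiable we write

$$L=G',\qquad \delta=L_{11}+L_{22},\qquad\omega=L_{21}-L_{12}.$$

The symmetric part $L_s$ of $L$ is non-negative, and $\det L=\det L_s+\omega^2/4$.

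**Lemma 1.**

*For finite $K$, we have $\kappa(T)\le K$ if and only if $|\omega|\le K\delta$ at every point of differentiability of every section.*

**Proof**

For a circle of radius $r$ about such a point, the circulation is $\pi r^2\omega+o(r^2)$ and the flux is $\pi r^2\delta+o(r^2)$. This proves necessity.

Conversely, a monotone map $G$ is locally of bounded variation and is differentiable almost everywhere. Its differential is the density of the absolutely continuous part of its distributional derivative [1].

Let $G_\varepsilon$ be a mollification of $G$ by a non-negative kernel. The maps $I+G_\varepsilon$ are injective and locally uniformly bounded, and their Jacobians are at least $(\operatorname{curl}G_\varepsilon)^2/4$. By the change of variables formula, $\operatorname{curl}G_\varepsilon$ is bounded in $L^2_{\rm loc}$. The distribution $\operatorname{curl}G$ is therefore a function, and so equals $\omega$.

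The distribution $\operatorname{div}G$ is a non-negative measure whose absolutely continuous part has density $\delta$. Hence $|\operatorname{curl}G|\le K\operatorname{div}G$ as measures, and the same inequality holds pointwise for $G_\varepsilon$. Green's theorem gives (6) for $G_\varepsilon$, and we let $\varepsilon\to0$. ∎

In the remaining lemmas $K$ is finite and $C=\sqrt{1+K^2}$. A *smooth model* is a monotone $C^1$ map $G:E\to E$ on a finite-dimensional subspace $E$ of $H$, with $\kappa(G)\le K$. For a smooth model put

$$\ell(x,v)=(Gx,v)+K\,|Gx\wedge v|,\qquad\text{where}\quad |\xi\wedge v|^2=|\xi|^2|v|^2-(\xi,v)^2 .$$

The function $\ell$ is continuous, and it is convex and positively homogeneous in $v$. Also

$$(\xi,v)+K|\xi\wedge v|\le C|\xi|\,|v|\qquad\text{for all }\xi,v. \tag{7}$$

**Lemma 2.**

*For a smooth model, every absolutely continuous closed curve $\gamma$ in $E$ satisfies*

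$$\int\ell(\gamma,\gamma')\,dt\ge0. \tag{8}$$

**Proof**

The integral is continuous under convergence in $W^{1,1}$, so we may take $\gamma$ polygonal. Subdivide it so that two edges either coincide as sets or meet at most in a common end point. The resulting closed walk splits into simple closed polygons and edges traversed once in each direction. An edge of the latter kind contributes a non-negative amount. It is therefore enough to treat a simple closed polygon.

By the theorem of Douglas [7], a rectifiable Jordan curve in a Euclidean space bounds a minimal disc. That is, there is a continuous map $U$ of the closed unit disc into $E$ which maps the boundary homeomorphically onto $\gamma$ and satisfies, in the interior,

$$\Delta U=0,\qquad |U_x|=|U_y|,\qquad (U_x,U_y)=0.$$

After a reflection of the disc, the boundary has the orientation of $\gamma$. Put $\Xi=G\circ U$. Lemma 1, applied to $G$, gives

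$$|(\Xi_x,U_y)-(\Xi_y,U_x)|\le K\,[(\Xi_x,U_x)+(\Xi_y,U_y)].$$

Integrate over the disc of radius $r<1$, and use Green's theorem and $\Delta U=0$. In polar coordinates the result is

$$\Big|\int_0^{2\pi}(\Xi,U_\theta)\,d\theta\Big|\le K\int_0^{2\pi}(\Xi,rU_r)\,d\theta .$$

The vector $rU_r$ is orthogonal to $U_\theta$ and has the same length. Hence $(\Xi,rU_r)\le|\Xi\wedge U_\theta|$, and so $\int\ell(U,U_\theta)\,d\theta\ge0$ on the circle of radius $r$.

The boundary map $b(s)=U(e^{is})$ is continuous and of bounded variation. Write $db=e\,d\mu$, where $\mu$ is arc length and $e$ is the unit tangent. If $P_r$ is the Poisson kernel of integral one, then

$$U_\theta(re^{i\theta})=\int P_r(\theta-s)\,e(s)\,d\mu(s).$$

The convexity and homogeneity of $\ell$ now give

$$0\le\int\Big[\int_0^{2\pi}P_r(\theta-s)\,\ell\big(U(re^{i\theta}),e(s)\big)\,d\theta\Big]d\mu(s).$$

As $r\to1$, the inner integral tends uniformly to $\ell(b(s),e(s))$, because $U$ is continuous on the closed disc. This proves (8). ∎

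The next lemma supplies a substitute for the missing energy.

**Lemma 3.**

*Let $G$ be a smooth model with $Gx_*=0$. There is a locally Lipschitz function $\Phi\ge0$ on $E$, with $\Phi(x_*)=0$, such that*

$$\Phi(x)-\Phi(y)\le C\,|Gx|\,|x-y|\qquad\text{for all }x,y\in E. \tag{9}$$

*If $u'+Gu=h$ with $h$ continuous, then almost everywhere*

$$\Phi(u)'\le-|u'|^2+C|h|\,|u'|,\qquad \Phi(u)'\le-|Gu|^2+C|h|\,|Gu|. \tag{10}$$

*If $h=0$, then $\Phi(u)'=-|Gu|^2$.*

**Proof**

Let $\Phi(x)$ be the infimum of $\int\ell(\gamma,\gamma')$ over absolutely continuous paths from $x_*$ to $x$. Closing such a path by a segment and using Lemma 2, we see that $\Phi$ is finite and $\Phi(x_*)=0$. By concatenation,

$$\Phi(\gamma(t))-\Phi(\gamma(s))\le\int_s^t\ell(\gamma,\gamma')\qquad(s\le t) \tag{11}$$

along every path. In particular $\Phi$ is locally Lipschitz.

If $u'+Gu=h$, then

$$\ell(u,u')=-|u'|^2+(h,u')+K|h\wedge u'|=-|Gu|^2+(Gu,h)+K|Gu\wedge h|.$$

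So (10) follows from (11) and (7). If $h=0$, the wedge term vanishes, and (11) applied to the path and to its reverse gives equality. We call solutions with $h=0$ *free*.

To prove (9), take $\lambda>0$ and a closed ball $Q$ with centre $x_*$. By (F2), free solutions which start in $Q$ remain there. Put

$$\Psi(x)=\min_{y\in Q}\{\Phi(y)+C\lambda|x-y|\},\qquad x\in Q. \tag{12}$$

Then $\Psi$ is Lipschitz and $\Psi\le\Phi$. Suppose that $u'+Gu=h$ and that $u$ remains in $Q$. We claim that

$$\Psi(u)'\le-\lambda^2+C\lambda|h|\quad\text{a.e. on the set where }\Psi(u)<\Phi(u)\text{ or }|Gu|\ge\lambda. \tag{13}$$

Let $t$ belong to this set, and let $y$ attain the minimum in (12) for $x=u(t)$. If $y=x$, then $|Gy|\ge\lambda$ by the choice of $t$. If $y\ne x$, minimality gives

$$\Phi(y+s(x-y))-\Phi(y)\ge C\lambda s|x-y|\qquad(0<s<1).$$

Letting $s\to0$ and using (11) and (7), we again get $|Gy|\ge\lambda$.

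Let $w$ be the free solution with $w(0)=y$. By (F2),

$$\Psi(u(t+s))\le\Phi(w(s))+C\lambda|u(t+s)-w(s)|\le\Psi(u(t))-\int_0^s|Gw|^2+C\lambda\int_t^{t+s}|h|.$$

Dividing by $s$ and letting $s\to0$ proves (13).

Now fix $x,y$, choose $Q$ to contain them, and take $\lambda>|Gx|$. The free solution $v$ starting at $x$ satisfies $|Gv|\le|Gx|$. The function $D=\Phi(v)-\Psi(v)$ is non-negative, bounded and Lipschitz on $[0,\infty)$. By (13),

$$D'\ge\lambda^2-|Gx|^2>0\qquad\text{a.e. where }D>0.$$

If $D(0)$ were positive, $D$ would be unbounded. Hence $\Phi(x)=\Psi(x)\le\Phi(y)+C\lambda|x-y|$. Letting $\lambda\downarrow|Gx|$ gives (9), and the choice $x=x_*$ gives $\Phi\ge0$. ∎

We identify a smooth model with the maximal monotone operator $x\mapsto Gx+E^\perp$ in $H$, with domain $E$. Let $\mathcal S_K$ be the set of maximal monotone operators which are limits of smooth models in the sense of (F3). Since $H$ is separable and resolvents are non-expansive, this convergence is metrizable. Hence $\mathcal S_K$ is closed under it.

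**Lemma 4.**

*If $\kappa(T)\le K$, then $T_M\in\mathcal S_K$ for every $M$. Moreover, $D(T_M)$ is dense in $M$ for the norm of $H$.*

**Proof**

Let $G:E\to E$ be continuous and monotone, with $\dim E<\infty$ and $\kappa(G)\le K$. Condition (6) is preserved by averaging translates. The mollifications of $G$ are therefore smooth models, and $G\in\mathcal S_K$.

Suppose next that $M$ lies in a finite-dimensional subspace $E$ of $V$. Define $G:E\to E$ by $(Gx,v)=(Tx,v)$ for $v\in E$, and put $G_j=G+j(I-P_M)$, where $P_M$ is the projection in $H$. The added term is the gradient of a convex $C^1$ function, so it has zero circulation and non-negative flux. Thus $G_j\in\mathcal S_K$. If $\nu\in E$ is normal to $M$ at $x$, then $G_j(x+\nu/j)\to Gx+\nu$. Hence $G_j\to T_M$, and $T_M\in\mathcal S_K$.

For general $M$, take a sequence $w_1,w_2,\dots$ dense in $M$ for the norm of $V$, and let $M_j$ be the convex hull of its first $j$ terms. Fix $z\in H$ and put

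$$u_j=(I+T_{M_j})^{-1}z,\qquad u=(I+T_M)^{-1}z.$$

Testing with $w_1$ and using (1), we see that $u_j$ is bounded in $V$. Consider any subsequence converging weakly in $V$, with limit $\bar u\in M$. For $v\in M_j$, monotonicity gives $|v-u_j|^2\le(v+Tv-z,v-u_j)$. Along the subsequence, therefore,

$$\limsup|v-u_j|^2\le(v+Tv-z,v-\bar u)\qquad\text{for all }v\in\textstyle\bigcup M_j .$$

Let $v\to u$ in $V$. The right side tends to $(u+Tu-z,u-\bar u)\le0$. Thus $u_j\to u$ in $H$, so $T_{M_j}\to T_M$ and $T_M\in\mathcal S_K$.

Finally let $v\in M$ and $v_\varepsilon=(I+\varepsilon T_M)^{-1}v$, with $0<\varepsilon\le1$. Then

$$|v_\varepsilon-v|^2\le\varepsilon(Tv_\varepsilon,v-v_\varepsilon)\le\varepsilon(Tv,v-v_\varepsilon).$$

The first inequality and (1) bound $v_\varepsilon$ in $V$. The second then gives $v_\varepsilon\to v$ in $H$. ∎

**Lemma 5.**

*Let $B\in\mathcal S_K$, $f_0\in Bx_*$, $\xi_0\in Bu_0$ and $f\in L^2(0,\tau;H)$. Then the weak solution of $u'+Bu\ni f$, $u(0)=u_0$, is absolutely continuous, and*

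$$\|u'\|_2^2\le C^2\|f-f_0\|_2^2+2C\,|\xi_0-f_0|\,|u_0-x_*|. \tag{14}$$

**Proof**

In the situation of Lemma 3, (10) gives $2\Phi(u)'\le-|u'|^2+C^2|h|^2$. Since $\Phi\ge0$, integration and (9) give

$$\|u'\|_2^2\le C^2\|h\|_2^2+2C|Gu(0)|\,|u(0)-x_*|. \tag{15}$$

Now take smooth models $G_j\to B$ on subspaces $E_j$. In their graphs choose $(x_j,f_{0j})\to(x_*,f_0)$ and $(u_{0j},\xi_{0j})\to(u_0,\xi_0)$. Choose continuous $h_j\to f-f_0$ in $L^2$. The solution $u_j$ with initial value $u_{0j}$ and load $f_{0j}+h_j$ satisfies

$$u_j'+(G_ju_j-G_jx_j)=P_{E_j}h_j .$$

The map $G_j-G_jx_j$ is a smooth model vanishing at $x_j$, so (15) applies to it. Also $|G_ju_{0j}-G_jx_j|\le|\xi_{0j}-f_{0j}|$. By (F3), $u_j\to u$ uniformly, and weak compactness in $L^2$ gives (14). ∎

**Proof of Theorem 1**

Clearly (i) implies (ii).

**(a) Sufficiency.** Assume (iii), and put $K=\sqrt{C^2-1}$. By Lemma 4, $T_M\in\mathcal S_K$. Lemma 5 with $x_*=u_0$ gives (5), and by (F1) the function $u$ solves Problem 1. This is (i).

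**(b) Necessity.** Assume (ii). Consider a section $G$ at a point of differentiability, which we may take to be $0$ by moving $x$. Identify $\mathbb R^2$ with the span of $e_1,e_2$, and put $M=x+\mathbb R^2$. Then $G(0)\in T_Mx$.

If $w:[0,\tau]\to\mathbb R^2$ is smooth and $w(0)=0$, then $x+\varepsilon w$ solves Problem 1 with load $\varepsilon w'+G(\varepsilon w)$. Divide (5) by $\varepsilon$ and let $\varepsilon\to0$. This gives

$$\|w'\|_2\le C\|w'+Lw\|_2 .$$

Choose $w(t)=\operatorname{Re}(e^{i\nu t}z)$ for $t\ge1$, where $\nu>0$ and $z\in\mathbb C^2$, and let $\tau\to\infty$. With $N=i\nu I+L$ we obtain $\nu|z|\le C|Nz|$.

Hence $N^*N-s\nu^2I$ is non-negative for $0<s<C^{-2}$. We have $\det N=\det L-\nu^2+i\nu\delta$ and $\sum L_{ij}^2+2\det L=\delta^2+\omega^2$. Therefore

$$0\le\det(N^*N-s\nu^2I)=\big((1-s)\nu^2-\det L\big)^2+\nu^2\big(\delta^2-s(\delta^2+\omega^2)\big).$$

If $\omega\ne0$, then $\det L>0$, and $\nu$ can be chosen so that the square vanishes. Letting $s\uparrow C^{-2}$ gives $\omega^2\le(C^2-1)\delta^2$. This also holds if $\omega=0$, so (iii) follows from Lemma 1. ∎

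**Remarks**

1. The differential of a convex functional has $\kappa=0$, and Theorem 1 then gives the estimate of Brezis. Rotation of the plane through an angle $\theta\in[0,\pi/2]$ has $\kappa=\tan\theta$, so every value of $\kappa$ occurs.

2. Suppose only that $\kappa(T+\mu I)<\infty$ for some $\mu>0$. Applying the theorem to $T+\mu I$, with load $f+\mu u$, still solves Problem 1 with $u'\in L^2$, for all $u_0\in D(T_M)$ and $f\in L^2$.

3. Regularity in time for inequalities with non-symmetric bilinear forms was studied by Brezis [3] and Savaré [16], and no priority is claimed for qualitative regularity statements in that case. For nonlinear operators without a potential, the closest work known to us is that of Nochetto–Savaré–Verdi [12], on optimal error estimates for the implicit Euler method with angle-bounded operators. We know of no earlier necessary and sufficient condition, or formula for the constant.

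4. Some of the tools have ancestors. If the minimal disc in Lemma 2 is replaced by the harmonic extension of the given parametrization, the normal derivative becomes the Hilbert transform of $\gamma'$. That transform has been used in parabolic problems since Kaplan [8]. Surfaces of least area spanning a closed orbit occur in Bendixson criteria [9]. The definition of $\Phi$ is modelled on Rockafellar's potential [15] and Willems' storage function [17], and (12) is the Pasch–Hausdorff envelope.

## Method of Approximation

For forms which are only non-negative, [11] and [13] approximate an equilibrium by adding a small coercive term. When $\kappa(T)$ is finite, the evolution and the projection iteration both converge weakly without such a term, provided that an equilibrium exists. Their uniform rates again characterize the finiteness of $\kappa(T)$. As before, $C=\sqrt{1+K^2}$.

**Theorem 2.**

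*Let $B\in\mathcal S_K$; for instance, let $B=T_M$ with $\kappa(T)\le K$. Let $u$ be the weak solution with constant load $f_0$ and initial value $u_0\in\overline{D(B)}$. Then $u$ is locally Lipschitz on $(0,\infty)$, and whenever $\eta\in By$,*

$$|u'(t)|\le6C\Big(|\eta-f_0|+\frac{|u_0-y|}{t}\Big)\qquad\text{for almost all }t>0. \tag{16}$$

*If $B^{-1}f_0$ is non-empty, then $u(t)$ converges weakly to one of its points.*

*Conversely, suppose that $|u'(t)|\le c\,|u_0-x_*|/t$ for $B=T_M$, whenever $M$ is a plane, $f_0\in T_Mx_*$ and $u_0\in M$. Then $\kappa(T)\le2(1+ec)$.*

**Proof**

By the approximation used in Lemma 5, it is enough to prove (16) for a smooth model. Subtracting a constant, we may assume that $Gy=0$ and $u'+Gu=h$, where $h$ is constant and $|h|\le|\eta-f_0|$.

Fix $t$, and put $R=|u_0-y|+t|h|$. On $[0,t]$ we have $|u-y|\le R$, and $g=|u'|$ is non-increasing. If $g(t)\le2C|h|$, then (16) holds. Otherwise (10) and (9) give

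$$\Phi(u)'\le-\tfrac12g^2,\qquad 0\le\Phi(u)\le\tfrac32CRg\qquad\text{on }[0,t].$$

Thus $\Phi(u)>0$ on $[0,t)$, and $(1/\Phi(u))'\ge2/(9C^2R^2)$ there. It follows that

$$\tfrac t4\,g(t)^2\le\Phi(u(t/2))\le9C^2R^2/t,$$

which is (16).

If $B^{-1}f_0$ is non-empty, (16) with $\eta=f_0$ shows that $u'(t)\to0$. By maximal monotonicity, every weak cluster point of $u(t)$ lies in $B^{-1}f_0$. The distance from $u(t)$ to each point of this set is non-increasing, so Opial's argument [14] gives weak convergence.

For the converse, use the notation of part (b) above, with $x_*=x$, $f_0=G(0)$ and $u_0=x+\varepsilon v$, where $|v|=1$. As $\varepsilon\to0$, the function $(u-x)/\varepsilon$ and its derivative converge to $e^{-tL}v$ and its derivative. Hence $|Le^{-tL}v|\le c/t$. Since $0\le L_s\le\delta I$, we have

$$|Lw|\ge(|\omega|/2-\delta)|w|,\qquad |e^{-tL}v|\ge e^{-\delta t}. \tag{17}$$

Take $t=1/\delta$, or let $t\to\infty$ if $\delta=0$. This gives $|\omega|\le2(1+ec)\delta$, and Lemma 1 applies. ∎

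Now let $V=H$, and consider the iteration of [11] and [13],

$$u_0\in M,\qquad u_{n+1}=P_M\big(u_n-\zeta(Tu_n-f_0)\big). \tag{18}$$

**Theorem 3.**

*Let $V=H$, and let $T$ have Lipschitz constant $\beta>0$. Suppose that $\kappa(T)\le K<\infty$ and $0<\zeta\le1/(5C\beta)$. If $f_0\in T_Mx_*$, then $u_n$ converges weakly to an equilibrium, and*

$$\sum_{k\ge n}|u_{k+1}-u_k|^2\le\frac{c^2|u_0-x_*|^2}{n}\qquad\text{for all } n\ge1, \tag{19}$$

*with $c=192C^3$. In particular, $\min_{n\le k<2n}|u_{k+1}-u_k|\le c\,|u_0-x_*|/n$.*

*Conversely, if for some fixed $\zeta>0$ and $c$ the estimate (19) holds for all $M$, all $f_0\in T_Mx_*$ and all $u_0\in M$, then $\kappa(T)<\infty$.*

**Proof**

Replace $T$ by $\zeta(T-f_0)$, which does not change $\kappa$. We may then take $\zeta=1$ and $f_0=0$, and the Lipschitz constant becomes $\varepsilon=\zeta\beta$. The direct assertion is proved in (i) and (ii), and the converse in (iii).

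**(i) The iterates lie on a solution of Problem 1.** For $k\ge1$ put

$$z_k=u_{k-1}-Tu_{k-1},\qquad\nu_k=z_k-u_k,\qquad\xi_k=Tu_k+\nu_k=z_k-z_{k+1}.$$

Then $\nu_k$ is normal to $M$ at $u_k$, and $\xi_k\in T_Mu_k$. Write

$$q_k=|\xi_k|,\qquad d_k=|u_{k+1}-u_k|,\qquad r_k=|u_k-x_*|.$$

Since $P_M$ is non-expansive and $T$ is monotone,

$$d_k\le q_k,\qquad q_{k+1}^2\le(1+\varepsilon^2)d_k^2\le d_k^2+\varepsilon^2q_k^2. \tag{20}$$

Let $z(t)$, $t\ge1$, be the piecewise linear function with $z(k)=z_k$. Put $u=P_Mz$ and $\nu=z-u$. Then $u$ satisfies (4) with $f=u'+Tu+\nu$. On $[k,k+1]$ we have $z'=-\xi_k$, so that

$$f=-\nu'+(\nu-\nu_k)+(Tu-Tu_k).$$

Monotonicity of the normal cone gives $(u',\nu')\ge0$. Hence $|u'|^2+|\nu'|^2\le q_k^2$, and

$$\int_k^{k+1}|u'|^2\ge d_k^2,\qquad\int_k^{k+1}|\nu'|^2\le q_k^2-d_k^2 .$$

Using (20), we obtain

$$\int_k^{k+1}|f|^2\le\Big(2\sqrt{q_k^2-d_k^2}+\varepsilon q_k\Big)^2\le5\,(q_k^2-q_{k+1}^2+2\varepsilon^2q_k^2).$$

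Apply Lemma 5 on $[n,m+1]$, and put $S=\sum_{k=n}^mq_k^2$. With (20) this gives

$$S-q_n^2-\varepsilon^2S\le5C^2q_n^2+10C^2\varepsilon^2S+2Cq_nr_n.$$

Since $11C^2\varepsilon^2<1/2$, we may let $m\to\infty$ and conclude that

$$S_n:=\sum_{k\ge n}q_k^2\le12C^2q_n^2+4Cq_nr_n. \tag{21}$$

**(ii) Convergence.** We have $u_{k+1}-u_k=-Tu_k-\nu_{k+1}$, together with

$$(\nu_{k+1},u_{k+1}-x_*)\ge0,\qquad(Tu_k,u_k-x_*)\ge0,\qquad(\nu_k,u_{k+1}-u_k)\le0.$$

Therefore

$$r_{k+1}^2-r_k^2\le-2(Tu_k,u_{k+1}-u_k)-d_k^2\le2q_kd_k-d_k^2\le q_k^2. \tag{22}$$

Let $R=r_0$. We have $r_1\le\sqrt{1+\varepsilon^2}\,R\le2R$ and $q_1\le\sqrt{1+\varepsilon^2}\,(r_0+r_1)\le3R$. So (21) gives $S_1\le132C^2R^2$. By (22), both $r_n$ and $q_n$ are at most $12CR$ for all $n\ge1$.

Now (21) gives $S_n\le cRq_n$, that is,

$$c^2R^2(S_n-S_{n+1})\ge S_n^2.$$

As long as $S_{n+1}>0$, it follows that $1/S_{n+1}-1/S_n\ge1/(c^2R^2)$. Since $S_1\le c^2R^2$, we get $S_n\le c^2R^2/n$, which implies (19).

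By (22), $|u_n-x_*|$ converges for every equilibrium $x_*$. Since $\xi_n\to0$, every weak cluster point of $u_n$ is an equilibrium. Weak convergence follows as in Theorem 2.

**(iii) The converse.** Linearizing on a plane as in Theorem 2, we obtain

$$\sum_{k=n}^{2n-1}|L(I-L)^kv|^2\le c^2/n\qquad\text{for }|v|=1.$$

If $\delta>1/4$, then $|\omega|\le2\varepsilon\le8\varepsilon\delta$. Suppose that $\delta\le1/4$ and $|\omega|>4\delta$. Then $|Lw|\ge|\omega||w|/4$ by (17), and $|(I-L)w|\ge(1-\delta)|w|$.

Whenever $n\delta\le1/4$ we have $(1-\delta)^{2n}\ge1/2$, and so $|\omega|\le8c/n$. Take $n=\lfloor1/(4\delta)\rfloor$, or let $n\to\infty$ if $\delta=0$. This gives $|\omega|\le64c\,\delta$. By Lemma 1, $\kappa(T)\le\max\{4,8\varepsilon,64c\}$. ∎

## Existence of Solutions

We turn to loads in $L^p$. Duality and linear interpolation are not available for (4), and we work instead with the level sets of $|Gu|$.

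**Theorem 4.**

*Let $B\in\mathcal S_K$, $f_0\in Bu_0$, $1<p<\infty$ and $f\in L^p(0,\tau;H)$. Then $u'+Bu\ni f$, $u(0)=u_0$, has a unique absolutely continuous solution, and*

$$\|u'\|_p\le\frac{p^2}{p-1}\sqrt{1+K^2}\;\|f-f_0\|_p. \tag{23}$$

*In particular, if $\kappa(T)\le K$, this holds for Problem 1 on every closed convex set $M$.*

**Proof**

The case $p=2$ follows from Lemma 5. For other $p$, we use the approximation in that lemma, with $h_j\to f-f_0$ in $L^p$. It is then enough to consider a smooth model with

$$u'+Gu=h,\qquad u(0)=x_*,\qquad Gx_*=0,$$

where $h$ is continuous. Put $g=|Gu|$, so that $g(0)=0$ and $|u'|\le g+|h|$.

**(a) The case $p>2$.** For $\lambda>0$, the set $\{t\in(0,\tau):g(t)>\lambda\}$ is a union of disjoint intervals $(t_0,t_1)$ with $g(t_0)=\lambda$. On such an interval let $v$ be the free solution with $v(t_0)=u(t_0)$. By (F2),

$$|Gv|\le\lambda,\qquad|v(t_1)-u(t_1)|\le\int_{t_0}^{t_1}|h|.$$

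Lemma 3 therefore gives

$$\int_{t_0}^{t_1}(g^2-C|h|g)\le[\Phi(v(t_0))-\Phi(v(t_1))]+[\Phi(v(t_1))-\Phi(u(t_1))]\le\int_{t_0}^{t_1}(\lambda^2+C\lambda|h|).$$

Summing over the intervals, we find

$$\int_{\{g>\lambda\}}(g^2-\lambda^2)\le2C\int_{\{g>\lambda\}}|h|\,g .$$

Multiply by $\lambda^{p-3}$ and integrate over $\lambda>0$. The result is

$$\frac2{p(p-2)}\int_0^\tau g^p\le\frac{2C}{p-2}\int_0^\tau|h|\,g^{p-1}.$$

By Hölder's inequality, $\|g\|_p\le Cp\,\|h\|_p$.

**(b) The case $1<p<2$.** Define $\Psi$ by (12), with a ball $Q$ containing the trajectory, and put $m=\min(g,\lambda)$. On the open set where $g<\lambda$, (9) gives $\Psi(u)=\Phi(u)$, and (10) applies. Where $g\ge\lambda$, (13) applies. Hence

$$\Psi(u)'\le-m^2+C|h|\,m\qquad\text{almost everywhere}.$$

Since $\Psi\ge0=\Psi(x_*)$, we obtain $\int m^2\le C\int|h|\,m$. Multiplying by $\lambda^{p-3}$ and integrating over $\lambda>0$ gives

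$$\frac2{p(2-p)}\int_0^\tau g^p\le\frac C{(p-1)(2-p)}\int_0^\tau|h|\,g^{p-1}.$$

Thus $\|g\|_p\le\dfrac{Cp}{2(p-1)}\|h\|_p$.

Both $1+p$ and $1+p/(2p-2)$ are at most $p^2/(p-1)$, and $C\ge1$. This proves (23). Uniqueness is part of (F1). ∎

## Appendix

The appendix of [13] states the Cauchy–Schwarz inequality for a coercive bilinear form. For a form which is not symmetric, the inequality needs a constant greater than one. That constant bounds the constant of maximal regularity.

**Theorem 5.**

*Let $c\ge1$. Suppose that, at every point of differentiability of every section of $T$,*

$$|(Lv,w)|\le c\,(Lv,v)^{1/2}(Lw,w)^{1/2}\qquad\text{for all }v,w. \tag{24}$$

*Then $1+\kappa(T)^2\le c^2$. The same bound holds for $T-F'$, where $F$ is any concave Fréchet differentiable functional on $V$.*

**Proof**

If $L_s$ has a null vector $v\ne0$, then (24) gives $(Lv,w)=(Lw,v)=0$ for all $w$, and so $\omega=0$. Otherwise

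$$L_s^{-1/2}LL_s^{-1/2}=I+kJ,\qquad k=\frac{\omega}{2\sqrt{\det L_s}},$$

where $J$ is the rotation through a right angle. By (24), $1+k^2\le c^2$. Hence $\omega^2\le4(c^2-1)\det L_s\le(c^2-1)\delta^2$, and Lemma 1 applies. Finally, $-F'$ has zero circulation and non-negative flux. ∎

Thus (5) holds with $C=c$, on every closed convex set, in each of the following cases. So do (16) and (23), with $K=\sqrt{c^2-1}$.

(i) Let $T$ be given by (2), with $a(v,v)\ge\alpha\|v\|^2$ and $|a(u,v)|\le\beta\|u\|\|v\|$, where $\alpha>0$. If $A:V\to V'$ is antimonotone with Lipschitz constant $\gamma$, one may take $c=(\beta+\gamma)/\alpha$. If $A=F'$ with $F$ concave, one may take $c=\beta/\alpha$, whatever $F$ is.

(ii) Let $\Omega$ be a bounded open set, $2\le r<\infty$, $V=W_0^{1,r}(\Omega)$, $H=L^2(\Omega)$, and

$$(Tu,v)=\int_\Omega b(x,\nabla u)\cdot\nabla v\,dx.$$

Suppose that $b(x,z)$ is measurable in $x$ and $C^1$ in $z$, that $b(x,0)=0$, and that, with $\alpha>0$,

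$$D_zb(x,z)\eta\cdot\eta\ge\alpha|z|^{r-2}|\eta|^2,\qquad|D_zb(x,z)|\le\beta|z|^{r-2}.$$

The Cauchy–Schwarz inequality with weight $|\nabla u|^{r-2}$ gives (24) with $c=\beta/\alpha$. No symmetry of $D_zb$ and no smoothness in $x$ is required.

Following Brezis–Browder [5] (see also [2]), a possibly multivalued monotone operator $B$ is called *$\sigma$-angle-bounded* if

$$(\xi_1-\xi_3,x_3-x_2)\le\sigma\,(\xi_1-\xi_2,x_1-x_2)\qquad\text{whenever }\xi_i\in Bx_i. \tag{25}$$

The case $\sigma=1$ is 3-cyclic monotonicity.

**Theorem 6.**

*Let $B$ be maximal monotone in $H$ and $\sigma$-angle-bounded, with $\sigma\ge1/4$. Then $B\in\mathcal S_K$ for $K=\sqrt{4\sigma-1}$, so the estimates (16) and (23) hold for $B$. Moreover, for $f_0\in Bu_0$,*

$$\|u'\|_2\le2\sqrt\sigma\,\|f-f_0\|_2 ,$$

*and the constant $2\sqrt\sigma$ is best possible for this class.*

**Proof**

The Yosida approximation $B_\varepsilon$ is Lipschitz on $H$, and its graph consists of the points $(x+\varepsilon\xi,\xi)$ with $\xi\in Bx$. It satisfies (25), because

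$$(\xi_1-\xi_3,\xi_3-\xi_2)\le\tfrac14|\xi_1-\xi_2|^2.$$

At a point $x$ of differentiability of a section of $B_\varepsilon$, use (25) with $x_1=x+tv$, $x_2=x$ and $x_3=x+tw$. Letting $t\to0$ gives

$$(Lv,w)\le\sigma(Lv,v)+(Lw,w).$$

Rescaling $w$ yields (24) with $c=2\sqrt\sigma$. By Theorem 5, and Lemma 4 with $V=M=H$, we have $B_\varepsilon\in\mathcal S_K$. Since $B_\varepsilon\to B$, also $B\in\mathcal S_K$, and Lemma 5 gives the estimate.

Rotation of the plane through $\theta\in[0,\pi/2)$ satisfies (25) with $\sigma=1/(4\cos^2\theta)$. By Theorem 1 its best constant is $1/\cos\theta=2\sqrt\sigma$. ∎

Angle-boundedness is not necessary for maximal regularity. The operator $T(x_1,x_2)=(x_1+x_2,-x_1)$ on $\mathbb R^2$ has $\kappa(T)=2$, so all the estimates of Theorems 1–4 hold for it. Yet $v=(0,1)$ satisfies $(Tv,v)=0$ and $Tv\ne0$, so (24) and (25) fail for every constant.

## References

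1. G. Alberti and L. Ambrosio, A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z., 230 (1999), pp. 259–316.

2. J.-B. Baillon and G. Haddad, Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones, Israel J. Math., 26 (1977), pp. 137–150.

3. H. Brezis, Problèmes unilatéraux, J. Math. Pures Appl., 51 (1972), pp. 1–168.

4. H. Brezis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam (1973).

5. H. Brezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, Advances in Math., 18 (1975), pp. 115–147.

6. L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine, Rend. Sem. Mat. Univ. Padova, 34 (1964), pp. 205–223.

7. J. Douglas, Solution of the problem of Plateau, Trans. Amer. Math. Soc., 33 (1931), pp. 263–321.

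8. S. Kaplan, Abstract boundary value problems for linear parabolic equations, Ann. Scuola Norm. Sup. Pisa, 20 (1966), pp. 395–419.

9. Y. Li and J. S. Muldowney, On Bendixson's criterion, J. Differential Equations, 106 (1993), pp. 27–39.

10. J.-L. Lions, Quelques méthodes de résolution des problèmes aux limites non linéaires, Dunod, Paris (1969).

11. J.-L. Lions and G. Stampacchia, Variational inequalities, Comm. Pure Appl. Math., 20 (1967), pp. 493–519.

12. R. H. Nochetto, G. Savaré and C. Verdi, A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Comm. Pure Appl. Math., 53 (2000), pp. 525–589.

13. M. Aslam Noor, Variational Inequalities and Approximation, Technical Report TR/37, Brunel University (1974).

14. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

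15. R. T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math., 17 (1966), pp. 497–510.

16. G. Savaré, Weak solutions and maximal regularity for abstract evolution inequalities, Adv. Math. Sci. Appl., 6 (1996), pp. 377–418.

17. J. C. Willems, Dissipative dynamical systems, Part I: General theory, Arch. Rational Mech. Anal., 45 (1972), pp. 321–351.
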